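# Reports versus Observations: The Elicitation Frontier of Analytic Properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss that scores a report against $m$ independent observations can need far fewer reports than a one-observation loss. Casalaina-Martin, Frongillo, Morgan and Waggoner asked what the tradeoff is. We determine it for every real-analytic property with functionally independent coordinates, up to a factor $O(m)$ in the reports and a factor $2$ in the observations. Neither factor depends on the number of outcomes. The answer is one algebraic invariant $\beta_m$, the Birch rank of the property's Taylor term of degree $m+1$. With $m$ observations, at least $\beta_m/(2m)$ reports are necessary. With $2m$ observations, $2\beta_m+k$ reports suffice for a $k$-dimensional property. For polynomial properties of fixed degree, we also show that eliciting means of unbiased estimators is optimal up to a polynomial, with no change in the number of observations.

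## 1. Introduction

Empirical risk minimization learns whichever statistic minimizes the expected loss, and the loss is then said to *elicit* that statistic. Many statistics are elicited by no loss. One remedy is to elicit a vector of $d$ auxiliary reports and compute the statistic from them. Casalaina-Martin et al. (2017) proposed a second: score each report against $m$ independent observations. They called the optimal pairs $(d,m)$ the *elicitation frontier*, and asked which geometric features of a statistic determine it.

Their upper bounds are constructions for statistics of particular forms. Their multi-observation lower bounds concern a single report, and they left $d\ge2$ open. Even for $m=1$, the known results treat special families, such as Bayes risks and central moments.

This paper gives a general answer. Let $\Gamma$ be a real-valued analytic function of a distribution on a finite set. Take the term of degree $m+1$ in its Taylor expansion at a generic distribution. Let $\beta_m$ be the codimension of the complex set on which the gradient of this term vanishes. Thus $\beta_1$ is the rank of the Hessian. If $e_m$ is the least report dimension of an analytic $m$-observation loss whose minimizers determine $\Gamma$, we prove
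$$
e_m\ \ge\ \frac{\beta_m}{2m}
\qquad\text{and}\qquad
e_{2m}\ \le\ 2\beta_m+1 .
$$
A search over all losses, auxiliary reports and links is thereby reduced to one derivative at one point. Theorem 1 also covers vector-valued properties and the original definition through identifiable reports.

Section 4 proves the lower bound by studying Lagrange multipliers along a level set. Section 5 proves the upper bound. There the forecaster names a base point at which the degree-$m$ Taylor polynomial of $\Gamma$ gives the *exact* value at the true distribution. We show that $\beta_m$ complex parameters are enough to name such a point. Section 6 gives examples, and shows that neither the factor $m$ nor the increase in observations can simply be removed.

### 1.1 Related work

Continuous real-valued elicitable properties were characterized by Lambert et al. (2008) and Steinwart et al. (2014). Frongillo et al. (2016) posed the general problem of computing elicitation complexity. Frongillo and Kash (2021), following Fissler and Ziegel (2016), gave tight bounds for Bayes risks, and Jia (2026) settled the central moments. All of these use one observation. Multi-observation losses have been studied for regression (Frongillo et al., 2019) and for polynomial distortion functionals (Han et al., 2025). We know of no earlier invariant that bounds the complexity of an arbitrary analytic property on both sides.

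Several ingredients are borrowed. The rank is that of Birch (1962). Bounding ranks by Taylor-expanding local equations follows Kazhdan et al. (2021), and obtaining multipliers from a penalty follows McShane (1973). Turning equations into a loss by squaring them is the idea behind the generalized method of moments (Hansen, 1982) and double sampling (Baird, 1995). Taylor polynomials of functionals underlie higher-order influence functions (Robins et al., 2008). For $m=1$, Lemma 4 below is a relative of the classical linearity of the fibers of a degenerate gradient map (Hartman and Nirenberg, 1959).

## 2. Preliminaries

Let $\mathcal Y$ be a set of $n+1$ outcomes, and identify the affine hull of the simplex $\Delta_{\mathcal Y}$ with $\mathbb R^n$. Let $\mathcal P$ be a nonempty relatively open subset of $\Delta_{\mathcal Y}$, such as the whole simplex or its interior. A *property* is a map $\Gamma:\mathcal P\to\mathbb R^k$. It is *smooth*, or *analytic*, if it is the restriction of a $C^\infty$, or real-analytic, map on an open subset of $\mathbb R^n$.

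The functions $p\mapsto\mathbb E_{p^m}[h(Y_1,\dots,Y_m)]$ are exactly the polynomials in $p$ of degree at most $m$. The kernel $h$ can be chosen to depend linearly on the polynomial. We therefore work with expected losses throughout, and call $L(r,p)$ an *$m$-observation function* if each $L(r,\cdot)$ is a polynomial map of degree at most $m$.

**Definition 1 (Identifiable, elicitable).** A property $\Gamma$ is *$(d,m)$-identifiable* if $\Gamma=\psi\circ\hat\Gamma$ for some link $\psi$ and some $\hat\Gamma:\mathcal P\to\mathcal R\subseteq\mathbb R^d$, and some $m$-observation function $V$ with values in $\mathbb R^d$ satisfies
$$V(r,p)=0\iff \hat\Gamma(p)=r .$$
It is *$(d,m)$-elicitable* if, in addition, $\hat\Gamma(p)$ is the unique minimizer of an $m$-observation loss $L(\cdot,p)$. We add the word *continuously* when $\hat\Gamma$ is continuous.

This notion of elicitability is that of Casalaina-Martin et al. (2017). Their lower bounds assume that $\hat\Gamma$ and $\psi$ are smooth, whereas ours need only continuity of $\hat\Gamma$. Some assumption is necessary. If $\iota:\mathbb R\to\mathcal P$ is a bijection, then $V=L=\|p-\iota(r)\|^2$ makes every property $(1,2)$-elicitable.

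One can instead place the regularity on the loss, and drop both identifiability and uniqueness.

**Definition 2 (Analytic report complexity).** Let $e_m(\Gamma)$ be the least $d$ for which there are an open set $\mathcal R\subseteq\mathbb R^d$, an $m$-observation loss $L$ analytic in $r\in\mathcal R$, and a link $\psi$ with the following property. For every $p\in\mathcal P$, the function $L(\cdot,p)$ attains its minimum, and every minimizer $r$ has $\psi(r)=\Gamma(p)$. The set $\mathcal R$ need not be connected.

### 2.1 Illustrative example

Let $\mu_z$ be the mean of a distribution $z$. The first-order Taylor polynomial of the variance at $z$, evaluated at $p$, is
$$T(z,p)=\mathbb E_p[(Y-\mu_z)^2].$$
It is stationary in $z$ exactly when $\mu_z=\mu_p$, and there it equals the variance of $p$. The Hessian of the variance has rank one, and the stationary base points form a set of codimension one. So a one-parameter family of base points contains a correct one. We will see that this mechanism works for every analytic property and every order of expansion.

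## 3. Geometric Fundamentals

Write $f_{p,j}(v)=\frac1{j!}D^jf(p)(v,\dots,v)$ for the degree-$j$ Taylor form of $f$ at $p$.

**Definition 3 (Birch rank).** The *Birch rank* $b(F)$ of a form $F$ of degree at least two is the codimension of $\{v\in\mathbb C^n:\nabla F(v)=0\}$. For a smooth property, put
$$
\beta_m(\Gamma)=\max_{p\in\mathcal P,\ \theta\in\mathbb R^k} b\big((\theta\cdot\Gamma)_{p,m+1}\big),
\qquad
\rho(\Gamma)=\max_{p\in\mathcal P}\operatorname{rank}D\Gamma(p).
$$

**Theorem 1.** *Let $\Gamma:\mathcal P\to\mathbb R^k$ be analytic, let $m\ge1$, and put*
$$
d_-=\max\Big\{\rho(\Gamma),\frac{\beta_m(\Gamma)}{2m}\Big\},
\qquad d_+=2\beta_m(\Gamma)+k .
$$

*(a) We have $e_m(\Gamma)\ge d_-$ and $e_{2m}(\Gamma)\le d_+$.*

*(b) If $\Gamma$ is continuously $(d,m)$-identifiable, and in particular if it is continuously $(d,m)$-elicitable, then $d\ge d_-$.*

*(c) Every point of a dense open subset of $\mathcal P$ has a neighborhood on which $\Gamma$ is $(d_+,m)$-identifiable and $(d_+,2m)$-elicitable, with $\hat\Gamma$ analytic and $\psi$ linear.*

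*The lower bounds hold for all smooth $\Gamma$.*

If the coordinates of $\Gamma$ are functionally independent, meaning that $\rho(\Gamma)=k$, then $d_+\le(4m+1)d_-$.

### 3.1 Tools

We use four standard facts. The first is the semicontinuity of fiber dimension for projective varieties.

**Fact 1.** *Among homogeneous polynomial maps $\mathbb C^n\to\mathbb C^n$ of degree $m\geq 1$, those whose zero set has codimension at most a given number form a Zariski closed set.*

In particular, if $\Gamma$ is analytic and $\mathcal P$ is connected, the maximum defining $\beta_m$ is attained at almost every $(p,\theta)$.

Below, *definable* means globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact balls, and it is closed under first-order definitions. For the next two facts see van den Dries and Miller (1996) and Bierstone and Milman (1988).

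**Fact 2 (Cell decomposition).** *Let $E\subseteq\mathbb R^a\times\mathbb R^c$ be definable. Every nonempty open subset of $\mathbb R^a$ contains an open ball $U$ over which $E$ is a finite disjoint union of definable analytic manifolds, each projecting submersively onto $U$ with connected fibers.*

We also use the accompanying dimension rules. For a definable surjection, the dimension of the source minus that of the target lies between the least and greatest fiber dimensions. A nonempty definable set $C$ has $\dim(\overline C\setminus C)<\dim C$. Finally, an analytic function has finitely many critical values on a compact ball, since it is constant on each cell of its critical set.

**Fact 3 (Łojasiewicz inequality).** *If $u,w$ are continuous definable maps on a compact set, and $u$ vanishes wherever $w$ does, then $\|u\|^a\le c\|w\|$ for some positive integers $a,c$.*

A *Nash* manifold or map is one that is both smooth and semialgebraic. The last fact is the Nash wing lemma (Bochnak et al., 1998, §9.7), a form of curve selection with parameters.

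**Fact 4 (Wing lemma).** *Let a Nash manifold $N\subseteq\mathbb R^a$ lie in the closure of a semialgebraic set $S$. Every nonempty open subset of $N$ contains a nonempty open semialgebraic $N'$ with a Nash map $w:N'\times(-1,1)\to\mathbb R^a$ such that $w(q,0)=q$, and $w(q,\tau)\in S$ for $\tau>0$.*

Both halves of the proof use the following envelope lemma, which assumes nothing about second derivatives.

**Lemma 2.** *Let $K$ be a closed ball and $U$ an open ball. Let $F(r,x)$ be real-analytic near $K\times U$, and let $G:U\to\mathbb R$ be continuous. There are an open ball $U'\subseteq U$ and $\eta>0$ such that, for $(r,x)\in K\times U'$, the conditions*
$$\nabla_rF(r,x)=0,\qquad |F(r,x)-G(x)|<\eta$$
*imply that $F(r,x)=G(x)$, and that $\nabla G(x)$ exists and equals $\nabla_xF(r,x)$.*

*Proof.* Shrink $U$ and apply Fact 2 to $\{(x,r)\in U\times K:\nabla_rF=0\}$. This gives manifolds $C_1,\dots,C_s$ over a smaller ball. On $C_i$ we have $dF=\nabla_xF\cdot dx$. The fibers are connected, so $F=f_i(x)$ on $C_i$ for an analytic function $f_i$. The projection is a submersion, so $\nabla_xF=\nabla f_i$ on $C_i$.

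Each closed set $\{f_i=G\}$ has nowhere dense boundary. Choose a small ball $U'$ whose closure avoids all these boundaries. On $U'$, each $f_i$ either equals $G$ or stays a positive distance from it. Take $\eta$ smaller than these distances. ∎

## 4. Lower Bounds via Approximate Multipliers

Suppose $f$ is constant on the zero set of polynomials $g_1,\dots,g_d$. If their gradients are independent, then $\nabla f=\sum_i\lambda_i\nabla g_i$ on that set, which strongly constrains the higher derivatives of $f$. Identification functions can be degenerate, however, and then multipliers need not exist. We find them on nearby manifolds and pass to a limit.

**Lemma 3.** *Let $g=(g_1,\dots,g_d)$ be real polynomials of degree at most $m$, and let $U\subseteq\mathbb R^n$ be open. Suppose that $X=\{x\in U:g(x)=0\}$ is nonempty and has dimension at least $n-d$. Then there is a point $p\in X$, near which $X$ is a manifold of codimension at most $d$, such that*
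$$b(f_{p,m+1})\le 2md$$
*for every smooth $f:U\to\mathbb R$ that is constant on $X$.*

*Proof.* Shrink $U$ to a ball around a generic point $p$ of a top-dimensional piece of $X$. We may then assume that $X=u^{-1}(0)$ for a Nash submersion $u:U\to\mathbb R^c$, with $c\le d$. Define
$$
N=\{(x,\nabla(\epsilon\cdot u)(x)):x\in X,\ \epsilon\in\mathbb R^c\},
\qquad
S=\Big\{\Big(z,\sum_i\lambda_i\nabla g_i(z)\Big):z\in\mathbb R^n,\ \lambda\in\mathbb R^d\Big\}.
$$
The set $N$ is the normal bundle of $X$ and is a Nash manifold. The set $S$ is semialgebraic.

*Step 1: $N\subseteq\overline S$.* Fix $x\in X$ and $\epsilon\in\mathbb R^c$. Let $z_M$ minimize
$$\epsilon\cdot u(z)+\|z-x\|^2+M\|g(z)\|^2$$
over a fixed closed ball in $U$ centered at $x$. The minimum is at most $0$, the value at $x$. Hence any limit point $z$ of $z_M$ as $M\to\infty$ has $g(z)=0$. It then has $u(z)=0$ and $\|z-x\|^2\le0$. So $z_M\to x$, and for large $M$ the first-order condition gives
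$$
\nabla(\epsilon\cdot u)(z_M)+2(z_M-x)=-2M\sum_ig_i(z_M)\nabla g_i(z_M).
$$
The left side tends to $\nabla(\epsilon\cdot u)(x)$, which proves the claim.

*Step 2: smooth approximations.* Take $N'$ and $w$ from Fact 4, with $N'$ in any prescribed neighborhood of $(p,\nabla f(p))\in N$. For each integer $j\ge2$, choose multipliers $\lambda^j(q)$ witnessing $w(q,1/j)\in S$, semialgebraically in $q$. Each $\lambda^j$ is smooth on a dense open subset of $N'$. By Baire's theorem, some point $(x_0,\xi_0)$ lies in all of these subsets.

Write $\xi_0=\nabla\tilde f(x_0)$, where $\tilde f=f+\epsilon\cdot u$. By the choice of $N'$, we can make $(x_0,\epsilon)$ arbitrarily close to $(p,0)$. By Fact 1, it therefore suffices to prove $b(\tilde f_{x_0,m+1})\le2md$.

The function $\tilde f$ is constant on $X$, so $x\mapsto(x,\nabla\tilde f(x))$ maps $X$ into $N$. For $x\in X$ near $x_0$, put
$$(z_j(x),\xi_j(x))=w\big((x,\nabla\tilde f(x)),1/j\big).$$
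Let $\pi$ be a smooth retraction of a neighborhood of $x_0$ onto $X$, and extend these maps by
$$
Z_j(x)=x+z_j(\pi x)-\pi x,
\qquad
\Xi_j(x)=\nabla\tilde f(x)+\xi_j(\pi x)-\nabla\tilde f(\pi x).
$$
Since $w$ is smooth across $\tau=0$, we have $Z_j\to\mathrm{id}$ and $\Xi_j\to\nabla\tilde f$ near $x_0$, with all derivatives. For large $j$, the germ $H_j=\Xi_j\circ Z_j^{-1}$ at $x_j=Z_j(x_0)$ is thus defined, and
$$
(H_j)_{x_j,m}\ \longrightarrow\ (\nabla\tilde f)_{x_0,m}=\nabla\big(\tilde f_{x_0,m+1}\big). \tag{1}
$$

*Step 3: counting equations.* Fix a large $j$. Near $x_j$, the manifold $Z_j(X)$ is the zero set of the submersion $u\circ Z_j^{-1}$. On this manifold, $H_j=\sum_i\mu_i\nabla g_i$ for smooth functions $\mu_i$ obtained from $\lambda^j$. Extend the $\mu_i$ smoothly to a neighborhood of $x_j$. By Hadamard's lemma, there are smooth vector-valued $h_l$ with
$$
H_j=\sum_{i=1}^d\mu_i(x_j)\nabla g_i
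+\sum_{i=1}^d\big(\mu_i-\mu_i(x_j)\big)\nabla g_i
+\sum_{l=1}^c(u_l\circ Z_j^{-1})\,h_l .
$$
The first sum is a polynomial map of degree less than $m$, so it contributes nothing to $(H_j)_{x_j,m}$.

Each of the other $d+c$ terms has a scalar factor that vanishes at $x_j$. Consider the Taylor forms of degrees $1,\dots,m$ of these factors. There are $m(d+c)\le2md$ such forms, and $(H_j)_{x_j,m}$ vanishes at all their common complex zeros. Its zero set thus has codimension at most $2md$. Now (1) and Fact 1 finish the proof. ∎

*Proof of the lower bounds in Theorem 1.* Suppose that $d$ reports and $m$ observations suffice in either sense. We claim that every open ball $U$ in the interior of $\mathcal P$ contains a set $X$ as in Lemma 3 on which $\Gamma$ is constant.

Given the claim, there is a dense set of points $p$ at which $\operatorname{rank}D\Gamma(p)\le d$ and $b((\theta\cdot\Gamma)_{p,m+1})\le2md$ for all $\theta$. Both conditions are closed, so they hold on all of $\mathcal P$. This gives $d\ge d_-$.

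First let $\Gamma$ be continuously $(d,m)$-identifiable. A continuous map from a closed $n$-ball to $\mathbb R^d$ has a nonempty fiber of topological dimension at least $n-d$ (Hurewicz and Wallman, 1941, Theorem VI 7). Apply this to $\hat\Gamma$ on a closed ball in $U$, and let $r$ be the value on that fiber. Topological and semialgebraic dimension agree for semialgebraic sets, so $X=\{p\in U:V(r,p)=0\}$ works.

Now let $L$ be as in Definition 2. For a closed ball $K\subseteq\mathcal R$, the set of $p$ having a minimizer in $K$ is closed. Countably many such balls cover $\mathcal R$. By Baire's theorem, after shrinking $U$, one ball $K$ contains a minimizer for every $p\in U$. The minimal expected loss $G(p)=\min_{r\in K}L(r,p)$ is then continuous and definable. Take $U'$ and $\eta$ from Lemma 2.

The definable set $\{(r,p)\in K\times U':L(r,p)=G(p)\}$ projects onto $U'$, so it has dimension at least $n$. Hence, for some $r\in K$, the set
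$$X=\{p\in U':L(r,p)=G(p)\}$$
is nonempty and has dimension at least $n-d$. On $X$ we have $\Gamma=\psi(r)$. By the first-order condition and Lemma 2, $X$ is exactly the zero set of the $d$ polynomials $\nabla_rL(r,\cdot)$ in the open set $\{p\in U':|L(r,p)-G(p)|<\eta\}$. This proves the claim. ∎

## 5. Upper Bounds via Taylor Polynomials

In this section $\Gamma$ is analytic and $\beta=\beta_m(\Gamma)$.

### 5.1 Base points with no Taylor remainder

Cover $\mathcal P$ by countably many open balls $\Omega\subseteq\mathbb C^n$, centered in $\mathcal P$, on which $\Gamma$ extends holomorphically. For $z\in\Omega$, let
$$T(z,p)=\sum_{j=0}^m\Gamma_{z,j}(p-z)$$
be the degree-$m$ Taylor polynomial at $z$.

**Lemma 4.** *For every $p\in\mathcal P\cap\Omega$ and $\theta\in\mathbb R^k$, there is a nonempty complex submanifold $C\subseteq\Omega$ of dimension at least $n-\beta$ such that, for all $z\in C$,*
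$$\nabla_z\big(\theta\cdot T(z,p)\big)=0
\qquad\text{and}\qquad
\theta\cdot T(z,p)=\theta\cdot\Gamma(p).$$

*Proof.* Put $f=\theta\cdot\Gamma$. Differentiating one Taylor term with respect to its base point gives
$$\nabla_z\big[f_{z,j}(p-z)\big]=(\nabla f_{z,j+1})(p-z)-(\nabla f_{z,j})(p-z).$$
The sum over $j$ telescopes, so
$$
\nabla_z\big(\theta\cdot T(z,p)\big)=(\nabla f_{z,m+1})(p-z). \tag{2}
$$

By Fact 1, the points $z\in\Omega$ with $b(f_{z,m+1})\le\beta$ are the common zeros of holomorphic functions. They include an open subset of $\mathbb R^n$, so they fill $\Omega$. Consider the complex-analytic set
$$W=\{(z,v)\in\Omega\times\mathbb C^n:(\nabla f_{z,m+1})(v)=0\}.$$
Its fiber over every $z$ is a cone of dimension at least $n-\beta$. A cone has its full dimension in every neighborhood of its vertex. Hence $W$ has local dimension at least $2n-\beta$ at $(p,0)$.

Now impose the $n$ equations $v=p-z$, which hold at $(p,0)$. Each holomorphic equation lowers local dimension by at most one. By (2), the critical set of $z\mapsto\theta\cdot T(z,p)$ therefore contains $p$ and has local dimension at least $n-\beta$ there.

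This function takes only finitely many values on its critical set near $p$. By continuity, at all critical points close enough to $p$ it equals $\theta\cdot T(p,p)=\theta\cdot\Gamma(p)$. Take for $C$ a top-dimensional smooth piece of this part of the critical set. ∎

The next proposition selects base points using only $2\beta$ real parameters.

**Proposition 5.** *There are countably many relatively closed sets $A_j$ covering $\mathcal P$, open balls $B_j\subseteq\mathbb R^{2\beta}$, vectors $\theta_j\in\mathbb R^k$, and $m$-observation functions $\Phi_j(r,p)\in\mathbb R^k$, analytic for $r$ near $\overline{B_j}$, with the following property. For each $p\in A_j$, the function $\theta_j\cdot\Phi_j(\cdot,p)$ has a critical point in $B_j$, and $\Phi_j(r,p)=\Gamma(p)$ at every such point $r$.*

*Proof.* Call a subset of $\mathbb C^n$ a *slice* if it is obtained by fixing $n-\beta$ coordinates at values in $\mathbb Q+i\mathbb Q$. Parametrize it as $z(r)$, where $r\in\mathbb R^{2\beta}$ lists the real and imaginary parts of the free coordinates. Each slice and each $\Omega$ give an $m$-observation function
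$$\Phi(r,p)=\operatorname{Re}T(z(r),p),\qquad z(r)\in\Omega .$$
There are countably many such functions.

Every manifold $C$ from Lemma 4 meets a slice. Indeed, its projection to some $n-\beta$ coordinates is a submersion somewhere, so the image of that projection contains an open set.

Fix $p\in\mathcal P$. For every $\theta$, we thus obtain a function $\Phi$, a closed rational ball $K$ in its domain, and a point $r\in K$ with
$$
\nabla_r\big(\theta\cdot\Phi(r,p)\big)=0,\qquad\theta\cdot\Phi(r,p)=\theta\cdot\Gamma(p). \tag{3}
$$
For fixed $(\Phi,K)$, the set of $\theta$ for which (3) has a solution in $K$ is closed. By Baire's theorem, one pair $(\Phi,K)$ serves an open ball of $\theta$.

Apply Lemma 2 with $\theta$ as the parameter, on a ball slightly larger than $K$, to
$$F(r,\theta)=\theta\cdot\Phi(r,p),\qquad G(\theta)=\theta\cdot\Gamma(p).$$
Choose a rational $\theta$ in the resulting ball, and a solution $r_0\in K$ of (3). The gradient conclusion of Lemma 2 says that $\Phi(r,p)=\Gamma(p)$ at every critical point $r$ of $\theta\cdot\Phi(\cdot,p)$ close enough to $r_0$.

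Choose a rational open ball $B\ni r_0$ whose closure lies in this neighborhood, and a rational closed ball $K_0\subseteq B$ containing $r_0$. Then, using Fact 3, there are positive integers $a,c$ such that

1. $\nabla_r(\theta\cdot\Phi(\cdot,p))$ has a zero in $K_0$, and
2. $\|\Phi(r,p)-\Gamma(p)\|^a\le c\,\|\nabla_r(\theta\cdot\Phi(r,p))\|$ for all $r\in B$.

There are countably many tuples $(\Phi,\theta,B,K_0,a,c)$. For the $j$th tuple, let $A_j$ be the set of all $p\in\mathcal P$ satisfying these two conditions. It is relatively closed and has the required property. We have just shown that these sets cover $\mathcal P$. ∎

For $k=1$, the proposition says that $\Gamma$ is piecewise a stationary value of an expected loss in $2\beta$ parameters. Frongillo and Kash (2021) showed that Bayes risks, which are minimum values, need only one extra report. Together with our lower bound, Proposition 5 gives a converse in spirit: every analytic property that needs few reports is piecewise a stationary value in few parameters.

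### 5.2 Building the loss

Define $m$-observation functions with values in $\mathbb R^{d_+}$ by
$$
V_j\big((r,t),p\big)=\Big(\nabla_r\big(\theta_j\cdot\Phi_j(r,p)\big),\ \Phi_j(r,p)-t\Big),
\qquad (r,t)\in B_j\times\mathbb R^k .
$$
For $p\in A_j$, the function $V_j(\cdot,p)$ has a zero, and every zero has $t=\Gamma(p)$. It remains to elicit a suitable index $j$. The following lemma, proved in Appendix A, does this with two observations and a discrete report.

**Lemma 6.** *Let countably many relatively closed sets $A_j$ cover $\mathcal P$. There are countably many quadratic polynomials $Q_s$, with labels $j(s)$, such that for each $p\in\mathcal P$ the minimum $\min_sQ_s(p)$ is attained, and every minimizer $s$ has $p\in A_{j(s)}$.*

*Proof of the upper bound in Theorem 1(a).* Use reports $(s,r,t)$ with $(r,t)\in B_{j(s)}\times\mathbb R^k$, and the $2m$-observation loss
$$
L\big((s,r,t),p\big)=Q_s(p)+\big\|V_{j(s)}\big((r,t),p\big)\big\|^2 .
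$$
If $s$ minimizes $Q_s(p)$, then $p\in A_{j(s)}$, and the second term can be made zero. So the minimum of $L(\cdot,p)$ is attained and equals $\min_sQ_s(p)$. Every minimizer must minimize the first term and make the second zero. It therefore has $t=\Gamma(p)$.

The report space is a countable disjoint union of sets $B_j\times\mathbb R^k$. Applying $\arctan$ to $t_1$ and translating the pieces apart identifies it analytically with an open subset of $\mathbb R^{d_+}$. ∎

*Proof of Theorem 1(c).* The points having such a neighborhood form an open set, so we need only prove density. By Baire's theorem, every nonempty open subset of $\mathcal P$ contains an open ball $U$ lying in some $A_j$. Apply Fact 2 to
$$E=\{(p,r)\in U\times B_j:\nabla_r(\theta_j\cdot\Phi_j(r,p))=0\},$$
which projects onto $U$. On a piece of largest dimension, choose a point $(p_0,r_0)$ outside the closures of the other pieces. Near this point, $E$ is an analytic manifold that submerses onto the $p$-space.

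Let $R$ be an affine subspace through $r_0$ complementary to the tangent space of the fiber of $E$ over $p_0$. By the implicit function theorem, there is a neighborhood $R'$ of $r_0$ in $R$ such that each $p$ near $p_0$ has exactly one $r(p)\in R'$ with $(p,r(p))\in E$. Moreover, $r(p)$ is analytic.

Take $\mathcal R=R'\times\mathbb R^k\subseteq\mathbb R^{d_+}$ and $\hat\Gamma(p)=(r(p),\Gamma(p))$. Then $V_j$ identifies $\hat\Gamma$ with $m$ observations, and $\|V_j\|^2$ elicits it with $2m$. The link is $(r,t)\mapsto t$. ∎

The two halves of Theorem 1 combine into a local-to-global principle.

**Corollary 7.** *Let $\Gamma:\mathcal P\to\mathbb R^k$ be analytic, with $\mathcal P$ connected. If $\Gamma$ is continuously $(d,m)$-identifiable on some nonempty open set, however small, then $e_{2m}(\Gamma)\le4md+k$ on all of $\mathcal P$.*

*Proof.* Theorem 1(b) gives $\beta_m\le2md$ on the open set. Fact 1 and analytic continuation extend this bound to $\mathcal P$. Now apply Theorem 1(a). ∎

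### 5.3 Polynomial properties

The basic method of Casalaina-Martin et al. (2017) is to elicit the means of unbiased estimators by squared loss. For polynomial properties of fixed degree, no other method does more than polynomially better. This result is global and keeps $m$ unchanged.

**Theorem 8.** *A real-valued polynomial property $\Gamma$ of degree $D$ is a polynomial in at most*
$$m\binom{2\beta_m(\Gamma)+D}{D}$$
*expectations of functions of $m$ observations. In particular, if $\Gamma$ is continuously $(d,m)$-elicitable, then squared loss indirectly elicits it on the whole simplex with $m$ observations and $m\binom{4md+D}{D}$ reports.*

*Proof.* By Baire's theorem, some $A_j$ in Proposition 5 contains an open ball. By construction, $\Phi_j(r,p)$ is a polynomial of degree at most $D$ in $r\in\mathbb R^{2\beta}$. Its $\binom{2\beta+D}{D}$ coefficients form a polynomial map $h(p)$ of degree at most $m$. On $A_j$, the value $h(p)$ determines $\Phi_j(\cdot,p)$, and hence determines $\Gamma(p)$.

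Choose $p_0$ in the ball where $h$ has locally constant rank. The constant rank theorem gives $\Gamma=\Lambda\circ h$ near $p_0$, with $\Lambda$ analytic near $h(p_0)$. Thus
$$\Gamma(p_0+v)=\Lambda\big(h(p_0)+h_{p_0,1}(v)+\dots+h_{p_0,m}(v)\big).$$
Expand $\Lambda$ in a power series. Each homogeneous part of the right side is a polynomial in the entries of $h_{p_0,1}(v),\dots,h_{p_0,m}(v)$. Summing the parts of degree at most $D$ expresses $\Gamma$ as a polynomial in these entries. This is an identity of polynomials, so it holds everywhere.

Each entry has degree at most $m$ in $p$, and so is the expectation of a function of $m$ observations. The last assertion follows from Theorem 1(b). ∎

The conclusion bounds the degree-$m$ rank of $\Gamma$ in the sense of Green and Tao (2009). Moshkovitz and Woodruff (2025) bound such ranks over finite fields, under different hypotheses.

## 6. Examples and Elicitation Frontiers

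### 6.1 Risk measures, entropies and norms

On outcomes $y_0<\dots<y_n$, the distortion risk measure with distortion $\phi$ is
$$\Gamma(p)=y_0+\sum_{i=1}^n(y_i-y_{i-1})\,\phi(\Pr[Y\ge y_i]).$$
If $\phi$ is a polynomial of degree at most $m$, one report suffices with $m$ observations (Han et al., 2025). Every other smooth distortion is at the opposite extreme.

**Corollary 9.** *Let $\phi$ be smooth on $[0,1]$ and not a polynomial of degree at most $m$. If $\Gamma$ is continuously $(d,m)$-elicitable on the simplex over $n+1$ outcomes, then $d\ge n/(2m)$.*

*Proof.* The tail probabilities are affine coordinates. Choose them all in an interval on which $\phi^{(m+1)}\ne0$. The Taylor form of degree $m+1$ is then $\sum_ic_iv_i^{m+1}$ with every $c_i\ne0$, which has Birch rank $n$. Apply Theorem 1(b). ∎

Similarly, let $\Gamma(p)=\sum_yf(p_y)$ on the open simplex, with $f$ smooth and $f^{(m+1)}$ nowhere zero. The Taylor form is $\sum_yc_yv_y^{m+1}$ on the hyperplane $\sum_yv_y=0$. At a critical point all the numbers $c_yv_y^m$ are equal, so the critical set lies in finitely many lines. Hence $d\ge(n-1)/(2m)$. This covers Shannon entropy for every $m$, and the $q$-norm for $m<q$.

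### 6.2 Gradual tradeoffs

The number of reports can fall at any prescribed rate, up to the factor $O(m)$. Given integers $n\ge a_1\ge\dots\ge a_M\ge1$, put $\kappa_i=1+|\{m:a_m\ge i\}|$ and $\Gamma(p)=\sum_{i\le a_1}p_i^{\kappa_i}$. Exactly $a_m$ exponents exceed $m$, so $\beta_m=a_m$. One can report those $a_m$ coordinates together with the sum of the remaining terms. Thus
$$\frac{a_m}{2m}\le e_m(\Gamma)\le a_m+1\qquad(1\le m\le M).$$

The upper bound also finds savings that are not apparent from a formula. View a distribution on $\{1,\dots,q\}^2$ as a matrix $P$, and let $\Gamma=\det P$. Its absolute value is the determinant mutual information of Kong (2020).

At an invertible $P$, the Taylor form of degree $m+1$ is $\det P\cdot\sigma_{m+1}(P^{-1}v)$, where $\sigma_j$ is the $j$th elementary symmetric function of the eigenvalues. The derivative of $\sigma_{m+1}$ at $X$ in direction $H$ is
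$$\sum_{j=0}^m(-1)^j\sigma_{m-j}(X)\operatorname{tr}(X^jH),$$
which vanishes whenever $X^m=0$. If $m$ divides $q$, the nilpotent matrices with all Jordan blocks of size $m$ have codimension $q^2/m$, the dimension of their centralizer. Restriction to a hyperplane cannot increase Birch rank, and Fact 1 covers singular $P$. Hence $e_{2m}(\det)\le2q^2/m+1$.

### 6.3 Sharpness

*The factor $1/(2m)$ is optimal within a factor of two.* Center the coordinates at an interior distribution, and take $m$ disjoint blocks of $m$ coordinates. Let $s_j$ be the sum of the $j$th powers in block $j$, and let $\Gamma=(s_1+\dots+s_m)^2$. Squared loss for $s_1+\dots+s_m$ gives $e_m(\Gamma)=1$.

The Taylor form of degree $m+1$ at the origin is $\sum_js_js_{m+1-j}$, whose gradient in block $j$ is $2s_{m+1-j}\nabla s_j$. At a zero of the gradient, either a whole block vanishes or every $s_j$ does. So $\beta_m\ge m$. The vector of $d$ copies on disjoint coordinates has $e_m\le d$ and $\beta_m\ge md$.

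*In Theorem 1(c), $2m$ cannot be replaced by $m$.* The $q$th central moment is continuously $(2,1)$-identifiable, through
$$V=\big(\mathbb E_pY-r,\ \mathbb E_p(Y-r)^q-t\big).$$
So it has $\beta_1\le4$, and the loss $\|V\|^2$ makes it $(2,2)$-elicitable for every $q$. Yet Jia (2026, Theorem 2) proves that with one observation it needs $q$ identifiable reports, on every open convex set of distributions over $q+1$ outcomes. The same example shows that the bound in Theorem 8 must depend on the degree.

## 7. Conclusion and Future Work

The sequence $\beta_1,\beta_2,\dots$ determines the tradeoff between reports and observations for an analytic property, within factors independent of the outcome space. Three questions remain.

First, the loss in Theorem 1(a) has a disconnected report space and may have several minimizers, while the continuous identifiable report in Theorem 1(c) is local. Beyond polynomial properties, we do not know when a single continuous identifiable report of comparable dimension exists on the whole simplex. Second, doubling the observations is known to be necessary only for $m=1$. Third, our upper bound uses complex base points, and we do not know whether it extends to all smooth properties.

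## References

- L. Baird. Residual algorithms: reinforcement learning with function approximation. *ICML*, 1995.
- E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.
- B. Birch. Forms in many variables. *Proc. Roy. Soc. A* 265, 1962.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- S. Casalaina-Martin, R. Frongillo, T. Morgan and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.
- T. Fissler and J. Ziegel. Higher order elicitability and Osband's principle. *Ann. Statist.* 44, 2016.
- R. Frongillo and I. Kash. Elicitation complexity of statistical properties. *Biometrika* 108, 2021.
- R. Frongillo, I. Kash and S. Becker. Open problem: property elicitation and elicitation complexity. *COLT*, 2016.
- R. Frongillo, N. Mehta, T. Morgan and B. Waggoner. Multi-observation regression. *AISTATS*, 2019.
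- B. Green and T. Tao. The distribution of polynomials over finite fields, with applications to the Gowers norms. *Contrib. Discrete Math.* 4, 2009.
- X. Han, R. Wang and Q. Wu. Higher-order Gini indices: an axiomatic approach. arXiv:2508.10663, 2025.
- L. Hansen. Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1982.
- P. Hartman and L. Nirenberg. On spherical image maps whose Jacobians do not change sign. *Amer. J. Math.* 81, 1959.
- W. Hurewicz and H. Wallman. *Dimension Theory*. Princeton, 1941.
- J. Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009, 2026.
- D. Kazhdan, A. Lampert and A. Polishchuk. Schmidt rank and singularities. arXiv:2104.10198, 2021.
- Y. Kong. Dominantly truthful multi-task peer prediction with a constant number of tasks. *SODA*, 2020.
- N. Lambert, D. Pennock and Y. Shoham. Eliciting properties of probability distributions. *EC*, 2008.
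- E. McShane. The Lagrange multiplier rule. *Amer. Math. Monthly* 80, 1973.
- G. Moshkovitz and D. Woodruff. A weak regularity lemma for polynomials. arXiv:2509.21536, 2025.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 2008.
- I. Steinwart, C. Pasin, R. Williamson and S. Zhang. Elicitation and identification of properties. *COLT*, 2014.

## Appendix A. Eliciting a Member of a Closed Cover: Proof of Lemma 6

We construct open balls $D_\alpha$ by transfinite recursion. Put
$$F_\alpha=\mathcal P\setminus\bigcup_{\gamma<\alpha}D_\gamma ,$$
and stop if this set is empty. Otherwise $F_\alpha$ is a nonempty locally compact space covered by the closed sets $A_j$. By Baire's theorem, there are an index $j_\alpha$ and an open ball $D_\alpha$, with center $c_\alpha\in F_\alpha$ and radius $\delta_\alpha>0$, such that
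$$\overline{D_\alpha}\cap F_\alpha\subseteq A_{j_\alpha}.$$

Later centers lie outside earlier balls. So for each $\delta>0$, the centers of the balls of radius at least $\delta$ are $\delta$-separated. Since $\mathcal P$ is bounded, there are only finitely many such balls. The recursion therefore stops after countably many steps, and the balls cover $\mathcal P$.

Each $p\in\mathcal P$ lies in only finitely many of the balls. Indeed, let $D_\alpha$ be the first one containing $p$. Any other ball containing $p$ has its center outside $D_\alpha$, so its radius is at least $\operatorname{dist}(p,\partial D_\alpha)>0$.

Put $q_\alpha(p)=\|p-c_\alpha\|^2-\delta_\alpha^2$. For each nonempty finite set $s$ of ball indices, define
$$Q_s=\sum_{\alpha\in s}q_\alpha,\qquad j(s)=j_{\min s}.$$
There are countably many such $s$. For a given $p$, the minimum of $Q_s(p)$ is attained at the nonempty finite set $\{\alpha:q_\alpha(p)<0\}$.

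Every minimizer $s$ contains all $\alpha$ with $q_\alpha(p)<0$, and none with $q_\alpha(p)>0$. Let $\alpha=\min s$. Then $p$ lies in $\overline{D_\alpha}$ and in no earlier open ball. Hence $p\in\overline{D_\alpha}\cap F_\alpha\subseteq A_{j(s)}$. ∎
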